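# Adaptive Penalty Parameter Updates: A Sharp Criterion for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider penalty and augmented Lagrangian (AL) methods that take descent steps until a stationarity tolerance is met, decrease the penalty parameter, and continue from the current point. For a fixed analytic or semialgebraic function, such steps converge to a single point. We determine which updating strategies preserve this property. Let $\mu_j\to0$ be the penalty parameter values, and let the tolerance $\epsilon_j$ be a power of $\mu_j$. With a fixed multiplier estimate, every run on every subanalytic problem converges if and only if
$$\sum_j \mu_j^{\delta}\,\frac{(1-\mu_{j+1}/\mu_j)^2}{\epsilon_j}<\infty\quad\text{for all }\delta>0 .$$
No constraint qualification, second-order condition or feasibility assumption is needed. For suitable strategies, the convergence result extends to bounded multiplier updates. The traditional decrease by a fixed factor violates the criterion. We give a polynomial problem in four variables on which it makes the outer iterates alternate between two limits. This happens from an open set of starting points, for every admissible choice of steps and bounded multipliers.

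**AMS subject classification:** 49M37, 65K05, 90C26, 90C30, 32B20

## 1. Introduction

Augmented Lagrangian methods [18, 23] minimize a sequence of merit functions, each time starting from the preceding approximate minimizer. Their global convergence theory describes the limit points of the iterates [3, 11], and recent work does so under weak constraint qualifications [4, 6, 19]. Whether there is only one limit point is a separate question. It is assumed, for example, in the analysis of the penalty parameter in [11].

Curtis, Gould, Jiang and Robinson [12], building on [13], showed that the way in which the penalty parameter $\mu$ is decreased matters in practice. Their steps achieve Cauchy decrease within a radius proportional to a stationarity measure. When $\mu\to0$, their analysis uses the monotonicity of $\mu$ to prove that the constraint violation converges. They also observed that the traditional reduction by a factor of ten can be too aggressive, and suggested letting the factor grow as $\mu$ becomes small [12, §3.2.2]. This raises two questions. Does monotonicity of $\mu$ force the iterates themselves to converge? If not, how gentle must the decreases be?

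There are reasons to expect a positive answer to the first question for analytic or semialgebraic data. Descent on a fixed function of this kind converges [1, 5, 20, 22]. So do exact central paths [17], sweeping processes [14], and gradient flows with rapidly decaying perturbations [10]. Convergence has also been proved for constrained methods under regularity conditions that make the penalty parameter eventually constant [7, 9]. The counterexamples in [1, 8] use functions with infinitely many oscillations. None of these results covers a parameter that changes infinitely often, at times chosen by the iterates.

This paper makes two contributions. First, we answer the first question in the negative with a polynomial problem. The failure occurs for every method satisfying the step conditions of [12] when the parameter is reduced by a fixed factor. Second, we answer the second question with a necessary and sufficient condition. In its simplest form, it says that the relative decrease of $\mu$ must be at most of the order of the subproblem tolerance. The sufficiency proof uses a quantitative Sard estimate in the manner of Yomdin [25], curve selection as in [14, 20], and a rescaled function value similar to the control functions of [21].

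In §2 we describe the algorithm and state the results. In §3 we apply the criterion to common strategies and present the problems on which convergence fails. Conclusions are given in §4, and proofs in Appendices A and B.

*Notation.* Norms are Euclidean. The index $k$ counts steps and $j$ counts subproblems. We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$. The letter $C$ denotes a positive constant whose value may change. A sequence has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$.

## 2. An Augmented Lagrangian Descent Algorithm

### 2.1 Preliminaries

We consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X:=\{x: l\le x\le u\},$$
where $l<u$ are finite vectors. With $v(x)=\frac12\|c(x)\|^2$ and $\ell(x,y)=f(x)-c(x)^Ty$, the AL function is
$$\mathcal L(x,y,\mu)=\mu\,\ell(x,y)+v(x).$$
Let $P$ be the projection onto $X$. As in [12], set
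$$F_{\rm L}=P(x-\nabla_x\ell)-x,\qquad F_{\rm FEAS}=P(x-\nabla v)-x,\qquad F_{\rm AL}=P(x-\nabla_x\mathcal L)-x .$$
A point with $F_{\rm FEAS}=0$ and $c\ne0$ is an *infeasible stationary point*.

Write $g=\nabla_x\mathcal L(x,y,\mu)$, and let $d_i$ be the distance from the $i$th variable to the bound toward which $-g_i$ points (either bound if $g_i=0$). We measure stationarity by the linear decrease along $F_{\rm AL}$:
$$\chi(x,y,\mu):=\big(-g^TF_{\rm AL}\big)^{1/2}=\Big(\sum_i|g_i|\min\{|g_i|,d_i\}\Big)^{1/2}. \tag{1}$$
Thus $\|F_{\rm AL}\|\le\chi\le\|g\|$, with equality when the projection is inactive. Also,
$$\chi\ge\min\{1,|g_i|\}\quad\text{whenever } d_i\ge1. \tag{2}$$

### 2.2 Algorithm description

A *strategy* consists of a rational number $a>0$, a constant $\kappa_\epsilon>0$, and a positive sequence $\mu_j\to0$ such that $\gamma\mu_j\le\mu_{j+1}\le\mu_j\le1$ for some $\gamma\in(0,1)$. Its tolerances and relative decreases are
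$$\epsilon_j:=\kappa_\epsilon\mu_j^a,\qquad \sigma_j:=1-\mu_{j+1}/\mu_j .$$

**Algorithm 1.** Choose $x_0\in X$ and set $k=0$. For $j=0,1,\dots$, perform *stage* $j$:

1. Choose a multiplier estimate $y_j$.
2. While $\chi_k:=\chi(x_k,y_j,\mu_j)>\mu_j\epsilon_j$, compute any $x_{k+1}\in X$ with
$$\mathcal L(x_k,y_j,\mu_j)-\mathcal L(x_{k+1},y_j,\mu_j)\ge\kappa_1\chi_k^2,\qquad \|x_{k+1}-x_k\|\le\kappa_2\chi_k, \tag{3}$$
and increase $k$ by one.
3. Set $\hat x_j=x_k$.

A *run* is any sequence generated in this way, with $\{y_j\}$ bounded and with $\kappa_1,\kappa_2>0$ independent of $j$ and $k$. The factor $\mu_j$ in the stopping test accounts for the scaling of $\mathcal L$. The choice $y_j\equiv0$ gives the quadratic penalty method.

The steps of [12] satisfy (3) when the multipliers are bounded. Backtracking for their Cauchy step $s^{\rm C}$ ends either at a step size bounded away from zero or within a fixed factor of the trust region radius. In both cases $\|s^{\rm C}\|\ge\nu\|F_{\rm AL}\|$ for a constant $\nu\in(0,1]$. A projected gradient step minimizes $g^Ts$ among feasible steps of no greater norm, so $-g^Ts^{\rm C}\ge\nu\chi^2$. Their Cauchy decrease condition and line search bound [12, Lemma B.2] then give the first inequality in (3). Their radius gives the second.

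Algorithm 1 decreases $\mu$ only after the stopping test is met. Our convergence result concerns the tail of a run, so finitely many additional decreases, such as the steering decreases of [12], may be allowed.

### 2.3 Well-posedness and global convergence

**Assumption 2.1.** The functions $f$ and $c$ are twice continuously differentiable near $X$, and their graphs over $X$ are subanalytic.

This covers polynomial, real analytic and $C^2$ semialgebraic data. Algorithm 1 is then well posed. Indeed, let $L\ge1$ be a common Lipschitz constant for the gradients $\nabla_x\mathcal L(\cdot,y_j,\mu_j)$. The step $F_{\rm AL}/L$ satisfies (3) with $\kappa_1=1/(2L)$ and $\kappa_2=1$. Each stage is finite, since each of its steps reduces $\mathcal L$ by at least $\kappa_1(\mu_j\epsilon_j)^2$.

Our main result is the following characterization.

**Theorem 2.2.** *For any strategy, the following are equivalent.*

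*(i) The strategy satisfies*
$$\sum_{j}\mu_j^{\delta}\,\frac{\sigma_j^2}{\epsilon_j}<\infty\quad\text{for every }\delta>0. \tag{C}$$

*(ii) On every problem satisfying Assumption 2.1, every run with constant $y_j$ has finite length.*

*(iii) On every such problem, every run with constant $y_j$ converges.*

This follows from the next two theorems, each of which says more. In the first, $\{\mu_j\}$ may be chosen as the run proceeds.

**Theorem 2.3.** *Suppose that Assumption 2.1 and (C) hold, and that either*

*(a) $y_j$ is eventually constant, or*

*(b) $\liminf_j\|c(\hat x_j)\|=0$ and $\sum_j\mu_j^{1/2-a}<\infty$.*

*Then $\sum_k\chi_k<\infty$, so the run has finite length. Its limit is either an infeasible stationary point, or a feasible point with $F_{\rm L}(\hat x_j,\pi_j)\to0$, where $\pi_j=y_j-c(\hat x_j)/\mu_j$.*

**Theorem 2.4.** *Suppose that (C) fails. Then there is a $C^2$ semialgebraic problem in three variables on which every run with $y_j\equiv0$, from every starting point, has infinite length. With a fourth variable added, there is a run for which $\{\hat x_j\}$ does not converge.*

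*If the terms of the series in (C) do not tend to zero for some $\delta>0$, then the three-variable problem can be chosen so that no run with $y_j\equiv0$ converges.*

For fixed factors, the failure occurs with polynomial data and is not cured by multiplier updates.

**Theorem 2.5.** *Let $0<\gamma\le\bar\gamma<1$. There is an integer $N$ and, for each integer $q\ge1$, a problem in four variables $(p,w,z_1,z_2)$ with a polynomial objective and the single equality constraint $p^q=0$, with the following property.*

*Let $a(2q-1)>N$. Let $\kappa_1,\kappa_2,\kappa_\epsilon>0$ and $Y\ge0$ be given, with $Y=0$ if $q=1$. For every sufficiently small $\mu_0$, there is a nonempty open set of starting points from which every run with*
$$|y_j|\le Y,\qquad \mu_{j+1}/\mu_j\in[\gamma,\bar\gamma]\cup\{1\}$$
*satisfies*
$$\hat x_j-\big(0,0,(-1)^{n_j},0\big)\to0 .$$
*Here $n_j$ is the number of strict decreases of $\mu$ before stage $j$.*

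Taking $q$ large covers every $a>0$. Taking $q=1$ shows that the quadratic penalty method with tight tolerances fails even with a single linear constraint.

## 3. Updating Strategies and Test Problems

### 3.1 Common strategies

Comparison with $\int\mu^{\delta-1}\,d\mu$ shows that every strategy satisfies
$$\sum_j\sigma_j=\infty,\qquad \sum_j\sigma_j\mu_j^\delta<\infty\quad\text{for all }\delta>0. \tag{4}$$
The following table is a consequence. Polynomial schedules like those in its last row are used in [2].

| Strategy | Condition (C) |
|---|---|
| $\mu_{j+1}=\gamma\mu_j$ | fails for every $a>0$ |
| $\sigma_j\asymp\mu_j^b$ | holds if and only if $b\ge a$ |
| $\mu_j=(j+1)^{-\alpha}$ | holds if and only if $\alpha a\le1$ |

The second row quantifies the suggestion in [12]. For such rules, the decrease factor must be $1-O(\epsilon_j)$.

Rapidly decreasing tolerances violate (C), whatever the factors are. Suppose that $\sum_j\epsilon_j^\vartheta<\infty$ for some $\vartheta\in(0,1)$, and take $\delta=a(1-\vartheta)$. By the Cauchy–Schwarz inequality,
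$$\Big(\sum_j\sigma_j\Big)^2\le C\Big(\sum_j\mu_j^\delta\frac{\sigma_j^2}{\epsilon_j}\Big)\Big(\sum_j\epsilon_j^\vartheta\Big),$$
so (C) fails. This contrasts with the convex theory, where summable errors are a standard sufficient condition [24].

For a convergent method with multiplier updates, take
$$\mu_j=(j+1)^{-5},\qquad \epsilon_j=\kappa_\epsilon/(j+1).$$
Update $y_j$ by any formula that keeps it bounded, but only when $\|c(\hat x_j)\|$ meets a target that tends to zero. Then (C) holds, and so does (a) or (b) of Theorem 2.3. The iterates therefore converge on every problem satisfying Assumption 2.1.

### 3.2 A polynomial test problem

Both of our test problems have the form
$$f(x)=-qp+G(x),\qquad c(x)=p^q,\qquad X=[-R,R]^n, \tag{5}$$
where $p$ is the first variable and $G\ge0$ is very small near $p=0$. Put $D=2q-1$. In each stage, $p$ first moves quickly to about $\mu^{1/D}$. The other variables then descend slowly on $G$.

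For Theorem 2.5, identify $(z_1,z_2)$ with $z\in\mathbb C$. Let $T=1/\gamma$, let $m$ be a large odd integer, and define
$$\Omega(\xi)=2\xi^2-1+2\mathrm i\,\xi(1-\xi^2),\qquad \xi(h)=2(1-h/T)^m-1,$$
$$W(h,z)=\big|z^2-\Omega(\xi(h))\big|^2+\tfrac1{100}\big[(1-\xi(h))^2+h^2/T^2\big].$$
With $N=12m+4$, set
$$G(p,w,z)=p^N\,W(h,z),\qquad h=D\,(w^2/p-1). \tag{6}$$
Since $W$ has degree $6m$ in $h$, the function $G$ is a polynomial.

The mechanism is the monodromy of the square root. The function $W$ has two valleys, $z=\pm\sqrt{\Omega}$, which make half a turn around each other. A stage ends near $h=0$ and $z=\pm1$. When $\mu$ is decreased, $p$ moves before $w$ can follow, so $h$ increases while $z$ stays almost fixed. The iterate now lies in the other valley, and descending that valley changes the sign of $z$.

### 3.3 A semialgebraic test problem

For Theorem 2.4 we use a single valley with a detour. Let
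$$\psi(s)=\sqrt{1+s^2}-1,\qquad \omega(h)=\max\{0,h(2-h)\}^3 .$$
Given rational numbers $\beta\ge1$ and $\lambda\in[0,\beta-1]$, put $N=2\beta+3$ and $R=2$. For real $(p,w,z)$, set $G=0$ if $p\le0$. For $p>0$, set
$$G=p^NH,\quad H=\psi\big(\zeta-\omega(h)\big)+p\,\psi(h),\quad h=\frac{w-\sqrt p}{p^{\beta}},\quad \zeta=\frac z{p^{\lambda}}. \tag{7}$$
The exponent $\beta$ determines how large a decrease of $\mu$ must be to force the detour. The exponent $\lambda$ determines its length.

## 4. Conclusion

A monotone penalty parameter does not make the iterates of a descent-based AL method converge, even for polynomial data. Condition (C) identifies the strategies that do, and it supports the gentler decreases suggested in [12].

The results have three limitations. The counterexamples use the step bound in (3), so they do not cover unrestricted Newton or extrapolation steps. When (C) fails but its terms tend to zero for every $\delta$, all runs on our problem have infinite length, but our nonconvergent run uses the freedom in (3). A particular solver, such as steepest descent, might therefore converge under a weaker condition. Finally, we have not treated steering that remains active indefinitely.

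## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).

[2] A. D. Adeoye, P. Latafat and A. Bemporad, A proximal augmented Lagrangian method for nonconvex optimization with equality and inequality constraints, arXiv:2509.02894.

[3] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On augmented Lagrangian methods with general lower-level constraints, *SIAM J. Optim.* 18 (2008).

[4] R. Andreani, G. Haeser, R. W. Prado and L. D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Optimization Online (2025).

[5] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).

[6] E. G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697.

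[7] J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016).

[8] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022).

[9] J. Bolte, S. Sabach and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, *Math. Oper. Res.* 43 (2018).

[10] R. Chill and M. A. Jendoubi, Convergence to steady states in asymptotically autonomous semilinear evolution equations, *Nonlinear Anal.* 53 (2003).

[11] A. R. Conn, N. I. M. Gould and Ph. L. Toint, A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds, *SIAM J. Numer. Anal.* 28 (1991).

[12] F. E. Curtis, N. I. M. Gould, H. Jiang and D. P. Robinson, Adaptive augmented Lagrangian methods: algorithms and practical numerical experience, arXiv:1408.4500; *Optim. Methods Softw.* 31 (2016).

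[13] F. E. Curtis, H. Jiang and D. P. Robinson, An adaptive augmented Lagrangian method for large-scale constrained optimization, *Math. Program.* 152 (2015).

[14] A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* 67 (2017).

[15] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986).

[16] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[17] L. M. Graña Drummond and Y. Peterzil, The central path in smooth convex semidefinite programs, *Optimization* 51 (2002).

[18] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969).

[19] C. Kanzow and J. Krüger, Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization, arXiv:2606.25567.

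[20] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).

[21] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000).

[22] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983*, Bologna (1984).

[23] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, Academic Press (1969).

[24] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976).

[25] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983).

## Appendix A. Global Convergence

Assumption 2.1 holds throughout this appendix.

### A.1 Preliminary results

We call globally subanalytic sets and functions *definable*, and use the following standard facts [15, 16, 20].

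- **(F1)** Definability is preserved by first-order definitions. One can definably select a point from each nonempty member of a definable family of sets.
- **(F2)** For large $t$, a definable function of $t$ is a convergent series in decreasing powers of a root of $t$, and it can be differentiated termwise. In particular, a bounded definable function has derivative $O(t^{-1-\delta})$ for some $\delta>0$.
- **(F3)** For large $t$, a definable family of subsets of $\mathbb R$ consists of a fixed number of points and intervals with definable endpoints. In a definable family of functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone.
- **(F4)** If $V>0$ is $C^1$ and definable on a bounded open set, then $V^\vartheta\le C\|\nabla V\|$ wherever $V$ is sufficiently small, for some $\vartheta\in(0,1)$.

To handle the bounds, write the $i$th variable as $l_i+(u_i-l_i)\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. Then $(\partial_{\theta_i}\mathcal L)^2\le Cg_i^2d_i$. For bounded $y$ and $\mu\le1$, both $|g_i|$ and $d_i$ are bounded, so (1) gives
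$$\|\nabla_\theta\mathcal L\|\le C\chi. \tag{8}$$

Put $t=1/\mu$ and $\Phi(x,t)=f(x)+t\,v(x)$. Given $Y\ge0$ and $K,\eta>0$, let $S(t)$ be the set of $x\in X$ such that
$$Y\|c(x)\|\le Kt^{-a-\eta}\quad\text{and}\quad \chi(x,y,1/t)\le\kappa_\epsilon t^{-1-a}\ \text{ for some }\|y\|\le Y .$$
This family is definable. The next lemma confines the values of $\Phi$ on $S(t)$ to finitely many thin bands. It also shows that the position of a point within its band changes at an integrable rate.

**Lemma A.1.** *Suppose that $S(t)\ne\emptyset$ for all large $t$. Then there are $\delta\in(0,a]$ and definable functions $r_1<\dots<r_I$ such that the following hold for all large $t$, where*
$$E_i(x,t):=t^a\big(\Phi(x,t)-r_i(t)\big).$$

*(i) We have $t^a(r_{i+1}-r_i)\to\infty$ and $|r_i''(t)|\le Ct^{-2-\delta}$.*

*(ii) For each $x\in S(t)$, there is an index $i$ with $|E_i(x,t)|\le C$ and $|\partial_tE_i(x,t)|\le Ct^{-1-\delta}$.*

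*Proof.* We have $\Phi=t\mathcal L+y^Tc$. By (8), at any point of $S(t)$, the derivative of $\Phi(\cdot,t)$ along a curve with velocity $\dot\theta$ is at most
$$Ct^{-a}\|\dot\theta\|+Y\|\dot c\| \tag{9}$$
in absolute value. Here $\dot c$ is the derivative of $c$ along the curve.

We first construct the bands. For each $r\in\Phi(S(t),t)$, select definably a point $x(r,t)\in S(t)$ with $\Phi(x(r,t),t)=r$. By (F3), the set $\Phi(S(t),t)$ splits into a bounded number of points and of intervals on which all components of $\theta$ and $c$ are $C^1$ and monotone in $r$. On such an interval, the derivative of $\Phi(x(r,t),t)$ with respect to $r$ is one. Integrating (9) shows that the interval has length at most
$$Ct^{-a}+CY\sup_{S(t)}\|c\|\le Ct^{-a}.$$

Select a definable value in each component of $\Phi(S(t),t)$. From each class of selections that differ by $O(t^{-a})$, retain one. This gives $r_1<\dots<r_I$ with the stated separation. For some constant $C_0$, the nonempty sets
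$$S_i(t)=\{x\in S(t):|E_i(x,t)|\le C_0\}$$
cover $S(t)$.

Now let $x(t)\in S(t)$ be any definable curve. By (F2), $\|\dot\theta\|=O(t^{-1-\delta})$ for some $\delta>0$, and $Y\|\dot c\|=O(t^{-1-a-\eta})$. Taking $\delta\le\eta$, we obtain from (9) that
$$\frac{d}{dt}\Phi(x(t),t)=v(x(t))+O(t^{-1-a-\delta}). \tag{10}$$
The exponent $\delta$ depends on the curve, but we use only finitely many curves.

First choose a curve with $\Phi(x(t),t)=r_i(t)$. By (10), the function $r_i-tr_i'=f(x(t))+o(1)$ is bounded. A term $\alpha t^e$ in the expansion of $r_i$ contributes $(1-e)\alpha t^e$ to this function. Hence the only possible positive exponent in $r_i$ is $e=1$. Differentiating twice proves (i).

Next choose $x(t)\in S_i(t)$ at which $|\partial_tE_i(\cdot,t)|$ is at least half its supremum over $S_i(t)$. The function $E_i(x(t),t)$ is bounded, so its derivative is $O(t^{-1-\delta})$ by (F2). By (10), this derivative differs from $\partial_tE_i(x(t),t)$ by $O(t^{-1-\delta})$. This proves (ii). ∎

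### A.2 Proof of the global convergence result

*Proof of Theorem 2.3.* Put $t_j=1/\mu_j$. We first choose $Y$, $K$ and $\eta$ so that $\hat x_j\in S(t_j)$ for all large $j$. In case (a), replace $f$ by $f-y^Tc$, where $y$ is the final multiplier estimate, and take $Y=0$.

In case (b), let $Y=\sup_j\|y_j\|$. By (8), $\|\nabla_\theta v(\hat x_j)\|\le C\mu_j$. Apply (F4) to $v$ on $\{\theta\in(-1,2)^n:v>0\}$. It gives $v_0>0$ such that $v(\hat x_j)\le v_0$ implies $v(\hat x_j)\le C\mu_j$. Descent in stage $j+1$ gives $v(\hat x_{j+1})\le v(\hat x_j)+C\mu_{j+1}$. Since $\liminf_j v(\hat x_j)=0$, induction yields
$$\|c(\hat x_j)\|\le C\mu_j^{1/2}\quad\text{for all large }j.$$
The series in (b) forces $a<1/2$, so we may take $\eta=1/2-a$.

In both cases $S(t_j)\ne\emptyset$ for large $j$. By definability, $S(t)\ne\emptyset$ for all large $t$, and Lemma A.1 applies. Let $i=i_j$ be the index that it provides for $(\hat x_j,t_j)$, and write $E=E_i(\hat x_j,t_j)$.

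We estimate the effect of the penalty update. The increment $\Delta t=t_{j+1}-t_j$ is at most $\sigma_jt_j/\gamma$. Since $\Phi$ is affine in $t$, Taylor's theorem and Lemma A.1 give
$$\Phi(\hat x_j,t_{j+1})-r_i(t_{j+1})=E\,\big(t_j^{-a}-a\,t_j^{-a-1}\Delta t\big)+O\big(\sigma_j\mu_j^{a+\delta}+\sigma_j^2\mu_j^{\delta}\big).$$
The factor multiplying $E$ equals $t_{j+1}^{-a}+O(\sigma_j^2\mu_j^a)$. Since $E$ is bounded and $\delta\le a$, it follows that
$$E_i(\hat x_j,t_{j+1})=E_i(\hat x_j,t_j)+O\big(\sigma_j\mu_j^\delta+\sigma_j^2\mu_j^{\delta-a}\big). \tag{11}$$

Let $\Lambda_{j+1}$ be the sum of $\chi_k$ over the steps of stage $j+1$. Each such step has $\chi_k>\kappa_\epsilon\mu_{j+1}^{1+a}$. Summing (3) therefore gives
$$\kappa_1\kappa_\epsilon\Lambda_{j+1}\le t_{j+1}^a\Big[\Phi(\hat x_j,t_{j+1})-\Phi(\hat x_{j+1},t_{j+1})+Y\|c(\hat x_j)\|+Y\|c(\hat x_{j+1})\|\Big].$$
Combining this with (11), we obtain
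$$0\le\kappa_1\kappa_\epsilon\Lambda_{j+1}\le E_{i_j}(\hat x_j,t_j)-E_{i_j}(\hat x_{j+1},t_{j+1})+e_j, \tag{12}$$
where
$$e_j=C\big(\sigma_j\mu_j^\delta+\sigma_j^2\mu_j^{\delta-a}+Y\mu_j^{1/2-a}\big).$$
The sequence $\{e_j\}$ is summable by (4), (C) and, if $Y>0$, hypothesis (b).

By (12), $E_{i_j}(\hat x_{j+1},t_{j+1})$ is bounded above. The separation in Lemma A.1(i) then implies $i_{j+1}\le i_j$ for large $j$, so $i_j$ is eventually constant. From that point on, (12) telescopes, and $\sum_k\chi_k<\infty$. By (3), the run has finite length.

Let $x_*$ be its limit. Since $\|F_{\rm AL}(\hat x_j,y_j,\mu_j)\|\le\mu_j\epsilon_j$ and $\{y_j\}$ is bounded, we have $F_{\rm FEAS}(x_*)=0$. Finally, $\nabla_x\mathcal L(\hat x_j,y_j,\mu_j)=\mu_j\nabla_x\ell(\hat x_j,\pi_j)$ and $\mu_j\le1$. Hence $\|F_{\rm L}(\hat x_j,\pi_j)\|\le\|F_{\rm AL}\|/\mu_j\le\epsilon_j\to0$. ∎

## Appendix B. Failure of Convergence

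### B.1 Preliminary results

Consider a problem of the form (5) with $R\ge2$. Suppose that $N\ge5$, that $aD>N/2$, and that on $X$
$$G\ge0,\qquad G|_{p=0}=0,\qquad \|\nabla G\|\le C|p|^{(N+1)/2}. \tag{13}$$
We study one stage with parameters $(\mu,y)$, where either $y=0$, or $q\ge2$ and $|y|\le Y$. All asymptotic estimates refer to $\mu\to0$. They are uniform in $y$ and in the choice of steps satisfying (3).

We have $\mathcal L/\mu=\phi(p)+G(x)$, where
$$\phi(p)=-qp-yp^q+p^{2q}/(2\mu).$$
The derivative $\phi'$ has a root $\rho=\mu^{1/D}(1+o(1))$, and $\rho=\mu^{1/D}$ if $y=0$. Put $\alpha=\rho^D/\mu$ and $Q_i(s)=1+s+\dots+s^{i-1}$, with $Q_0=0$. Then
$$\phi'(p)=Q(p/\rho)\,\frac{p-\rho}{\rho},\qquad Q=q\big[\alpha Q_D+(1-\alpha)Q_{q-1}\big].$$
Since $D$ is odd, $Q_D\ge\frac12$ on $\mathbb R$. Also $|Q_{q-1}|\le CQ_D$ and $\alpha\to1$, so $Q\ge\frac14$ for small $\mu$.

It follows that $e(p):=\phi(p)-\phi(\rho)\ge(p-\rho)^2/(8\rho)$ for all $p$, and that
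$$e(p)\asymp\frac{(p-\rho)^2}{\rho},\qquad |\phi'(p)|\asymp\sqrt{e(p)/\rho}\qquad\text{for }p=O(\rho). \tag{14}$$

The next lemma shows that $p$ settles before the other variables can move far, after which $G$ can hardly increase.

**Lemma B.1.** *The following hold for all sufficiently small $\mu$.*

*(i) Every point that passes the stopping test satisfies $|p-\rho|<\rho^{N/2+1}$.*

*(ii) Suppose that the stage starts at a point $x^0$ with $p^0=O(\rho)$. Let $x'$ be its first iterate with $|p-\rho|<\rho^{N/2+1}$. Then $\|x'-x^0\|=O(|p^0-\rho|)$.*

*(iii) If also $G(x')\le\rho^N$, then from $x'$ to the end of the stage,*
$$G(x_k)\le G(x')+O(\rho^{N+1}),\qquad p_k=\rho+O(\rho^{(N+1)/2}),$$
*and every step has norm $O(\rho^{(N+1)/2})$.*

*Proof.* Suppose that $|p-\rho|\ge\rho^{N/2+1}$. Then $|\phi'(p)|\ge\rho^{N/2}/4$. Moreover, $\|\nabla G\|=o(|\phi'(p)|)$. For $|p|\le2\rho$, this follows from (13). For $|p|>2\rho$, it follows from $\|\nabla G\|=O(|p|)$ and $|\phi'(p)|\ge|p|/(8\rho)$.

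Thus $-\partial_p\mathcal L$ points toward $\rho$, and the bound in that direction is at distance at least one. By (2),
$$\chi\ge\min\{1,\tfrac12\mu|\phi'(p)|\}. \tag{15}$$
This exceeds the stopping threshold, which is $O(\mu\rho^{aD})$. Part (i) follows, and so does the existence of $x'$.

For (ii), write $e_k=e(p_k)$. Descent and (13) give $e_k\le e(p^0)+G(x^0)=O(\rho)$. Hence $p_k=O(\rho)$ throughout the stage, and $\|\nabla G\|=O(\rho^{(N+1)/2})$ along every step. Before $x'$ is reached, (3), (14) and (15) give
$$e_k-e_{k+1}\ge\Big(\frac{\kappa_1}{2\kappa_2}|\phi'(p_k)|-C\rho^{(N+1)/2}\Big)\|x_{k+1}-x_k\|\ge C^{-1}\sqrt{e_k/\rho}\;\|x_{k+1}-x_k\|.$$
Therefore $\|x_{k+1}-x_k\|\le C\sqrt\rho\,(\sqrt{e_k}-\sqrt{e_{k+1}})$. Summing and using (14) proves (ii).

For (iii), we have $e(p')=O(\rho^{N+1})$. Descent then gives $e_k+G(x_k)\le G(x')+O(\rho^{N+1})$, which proves the first two estimates. The step norm is at most $\kappa_2\mu(|\phi'(p_k)|+\|\nabla G(x_k)\|)$. The last estimate follows from (14) and $\mu=O(\rho)$. ∎

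### B.2 Proof of the polynomial result

*Proof of Theorem 2.5.* We first describe $W$. For real $\xi$,
$$|\Omega(\xi)|^2=1-4\xi^4+4\xi^6\ge\tfrac{11}{27}>\tfrac14 .$$
Thus $\Omega$ has a continuous square root $\Theta$ on $\mathbb R$ with $\Theta(1)=1$. As $\xi$ decreases from $1$ to $-1$, the curve $\Omega$ runs from $1$ to $-1$ through the upper half-plane and returns to $1$ through the lower half-plane. Hence $\Theta(-1)=-1$.

Let $T_0=\log(1/\bar\gamma)\in(0,T)$. As $m\to\infty$, we have $\xi(h)\to-1$ uniformly on $[T_0,T]$, and $\xi(-\frac12)\to\infty$. Fix an odd $m$ such that $\xi(-\frac12)>6$ and
$$|\Omega(\xi(h))-1|\le\tfrac1{10},\qquad |\Theta(\xi(h))+1|\le\tfrac1{10}\qquad\text{for }h\in[T_0,T].$$
This fixes $N$ independently of $q$.

The set $\Sigma=\{W\le\frac14\}$ is compact. On it, $\xi(h)\le6$, so $h>-\frac12$ because $\xi$ is decreasing. Also $|z^2-\Omega|\le\frac12<|\Omega|$ on $\Sigma$, so $\operatorname{Re}(z/\Theta)\ne0$ there. The sign of this real part splits $\Sigma$ into disjoint compact sets $\Sigma_1$ and $\Sigma_{-1}$. For $s=\pm1$,
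$$(0,s)\in\Sigma_s,\qquad (h,s)\in\Sigma_{-s}\quad\text{for }h\in[T_0,T], \tag{16}$$
and $W\le\frac6{100}$ at all these points.

At a critical point of $W$ in $\Sigma$, we have $\bar z(z^2-\Omega)=0$ and $z\ne0$, so $z^2=\Omega$. Then
$$\partial_hW=\tfrac1{50}\big[-(1-\xi)\xi'+h/T^2\big],$$
which has the sign of $h$. Hence $(0,s)$ is the only critical point in $\Sigma_s$.

Choose $R\ge2$ so that $|z|\le R-1$ on $\Sigma$. Since $N$ is even, $G\ge0$. Since $G$ is divisible by $p^{6m+4}$, the remaining conditions in (13) hold. For a small constant $\nu>0$, define the open sets
$$U(\mu,s)=\big\{x:\ |p\mu^{-1/D}-1|<\nu,\ \ |w^2\mu^{-1/D}-1|<\nu,\ \ |z-s|<\nu\big\}.$$

Suppose that stage $j$ starts in $U(\mu_{j-1},s)$, where $\mu_{-1}:=\mu_0$. By Lemma B.1(ii), the variables $w$ and $z$ move by $O(\rho)$ before $x'$ is reached, while $|w|\asymp\sqrt\rho$. At $x'$, the pair $(h,z)$ is therefore within $C\nu+o(1)$ of $(h_j,s)$, where $C$ depends only on $D$ and $\gamma$, and
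$$h_j=D\big((\mu_{j-1}/\mu_j)^{1/D}-1\big).$$
If $\mu_j=\mu_{j-1}$, then $h_j=0$. Otherwise $h_j\in[T_0,T]$, because $\log b\le D(b^{1/D}-1)\le b-1$ for $b\ge1$.

Put $s'=s$ in the first case and $s'=-s$ in the second. Choose $\nu$ small and then $\mu_0$ small. By (16), at $x'$ we have $W\le\frac15$ and $(h,z)\in\Sigma_{s'}$.

By Lemma B.1(iii), $W\le\frac15+o(1)$ for the rest of the stage. Since $\|\nabla h\|=O(\rho^{-2})$, each step changes $(h,z)$ by $o(1)$. The sets $\Sigma_1$ and $\Sigma_{-1}$ are a positive distance apart, so $(h,z)$ remains in $\Sigma_{s'}$.

At $\hat x_j$, all variables are at distance at least one from their bounds. By (2) and the stopping test, $\|\nabla_{w,z}G\|=O(\mu_j^a)=o(\rho^N)$. Now
$$\nabla_zG=p^N\nabla_zW,\qquad \partial_wG=2D\,p^N\,(w/p)\,\partial_hW .$$
Since $h>-\frac12$, we have $w^2>p/2$, and so $|w|/p\ge1$ for small $p$. Thus $\nabla W=o(1)$, and compactness gives $(h,z)=(0,s')+o(1)$.

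In particular, $\hat x_j\in U(\mu_j,s')$ if $\mu_0$ is small enough. By induction, this holds at every stage of every run starting in $U(\mu_0,1)$. Since $\mu_j\to0$, we have $p\to0$, $w\to0$ and $z-(-1)^{n_j}\to0$ along $\{\hat x_j\}$. ∎

### B.3 Proof of the necessity result

*Proof of Theorem 2.4.* We proceed in five steps.

**Step 1: choice of exponents.** Let the series in (C) diverge for some $\delta>0$. Choose $q$ with $\delta D\ge8$, and put $\rho_j=\mu_j^{1/D}$ and $A=aD$. Discard the finitely many indices with $\rho_j=1$. Then
$$\sum_j\rho_j^{8-A}\sigma_j^2=\infty .$$
The indices with $\sigma_j\le\rho_j^{A-7}$ contribute at most $\sum_j\rho_j\sigma_j$, which is finite by (4). Every other index satisfies
$$\rho_j^{B+1/4}<\sigma_j\le\rho_j^{B} \tag{17}$$
for one of the finitely many $B\in\{0,\frac14,\frac12,\dots\}$ with $B<A-7$. Hence, for some such $B$, the set $J$ of indices satisfying (17) has $\sum_{j\in J}\rho_j^{8-A+2B}=\infty$.

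In (7), take
$$\beta=B+1,\qquad N=2B+5,\qquad \lambda=\max\{0,\,2B+7-A\}.$$
Then $\lambda\le\beta-1$ and $A>N/2$. Moreover,
$$A-N+\lambda\ge2,\qquad \sum_{j\in J}\rho_j^\lambda=\infty. \tag{18}$$

**Step 2: smoothness.** On bounded sets with $p>0$, the derivatives of $h$ and $\zeta$ of order $i\le2$ are $O(p^{-\beta-i})$. The functions $\psi$ and $\omega$ are $C^2$ with bounded first and second derivatives. Hence
$$H=O(p^{-\beta}),\qquad \nabla H=O(p^{-\beta-1}),\qquad \nabla^2H=O(p^{-2\beta-2}).$$
It follows that $G=O(p^{\beta+3})$, $\nabla G=O(p^{\beta+2})$ and $\nabla^2G=O(p)$. Thus $G$ is $C^2$ and semialgebraic. It satisfies (13), since $\beta+2=(N+1)/2$.

**Step 3: the end of a stage.** Let $j$ be large and consider $\hat x_j$. By Lemma B.1(i), $p=\rho_j+O(\rho_j^{\beta+5/2})$. We have
$$\partial_zG=p^{N-\lambda}\psi'(\zeta-\omega(h)),\qquad \partial_wG=p^{N-\beta}\big[p\,\psi'(h)-\omega'(h)\,\psi'(\zeta-\omega(h))\big].$$
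The direction $-\partial_zG$ points toward $p^\lambda\omega(h)\in[0,1]$. If $|w|>1$, then $\omega'(h)=0$ and $-\partial_wG$ points toward zero. If $|w|\le1$, both bounds on $w$ are at distance at least one. So (2) applies to both variables, and both derivatives are $O(\rho_j^A)$.

By (18), we obtain first $\psi'(\zeta-\omega(h))=O(\rho_j^2)$ and then $\psi'(h)=O(\rho_j)$. Therefore, for any starting point, $\hat x_j$ satisfies
$$h=O(\rho_j),\qquad w=\sqrt{\rho_j}+O(\rho_j^{\beta}),\qquad z=O(\rho_j^{\lambda+1}). \tag{19}$$

**Step 4: the forced detour.** Let $j\in J$ be large, and consider stage $j+1$. Put $\rho=\rho_{j+1}\asymp\rho_j$. By (17), $\rho_j-\rho\asymp\rho\sigma_j=O(\rho^\beta)$. Lemma B.1(ii) gives $\|x'-\hat x_j\|=O(\rho^\beta)$. By (19), at $x'$ we have
$$\zeta=O(\rho),\qquad w-\sqrt p=\sqrt{\rho_j}-\sqrt\rho+O(\rho^\beta).$$
Since $\sqrt{\rho_j}-\sqrt\rho\asymp\sqrt\rho\,\sigma_j$, it follows from (17) that
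$$C^{-1}\rho^{-1/4}\le h\le C\rho^{-1/2}\quad\text{at }x' .$$
Hence $\omega(h)=0$ and $H=O(\rho^{1/2})$ at $x'$.

By Lemma B.1(iii), $H=O(\rho^{1/2})$ for the rest of the stage, so $\zeta-\omega(h)=o(1)$ at all remaining iterates. Each step has norm $O(\rho^{\beta+2})$, and thus changes $h$ by $O(\rho)$. The value of $h$ is large at $x'$ and is $O(\rho)$ at the end of the stage. Some iterate therefore has $h=1+o(1)$, and there $\zeta=1+o(1)$.

The variable $z$ thus travels a distance of at least $\frac12\rho^\lambda$ in this stage. By (18), the run has infinite length.

**Step 5: nonconvergence.** Add a fourth variable in $[-2,2]$ on which $f$ and $c$ do not depend. This changes neither $\mathcal L$ nor $\chi$. Take any run in the first three variables. By Step 4 and (3), $\sum_k\chi_k=\infty$.

At step $k$, move the fourth variable a distance $\chi_k$ toward a target in $\{-1,1\}$, stopping at the target if it is closer. Reverse the target at the end of each stage in which it has been reached. Conditions (3) hold with $\kappa_2+1$ in place of $\kappa_2$. The fourth component of $\hat x_j$ equals each of $1$ and $-1$ infinitely often.

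Finally, suppose that the terms of the series in (C) are bounded away from zero along an infinite set of indices. Carry out Step 1 within that set. Then $\rho_j^{8-A+2B}$ is bounded away from zero for infinitely many $j$, so $8-A+2B\le0$ and $\lambda=0$. By Steps 3 and 4, the variable $z$ has both $0$ and $1$ as limit points in every run. ∎

*Proof of Theorem 2.2.* Theorem 2.3(a) shows that (i) implies (ii). Finite length implies convergence, so (ii) implies (iii). Theorem 2.4 shows that (iii) implies (i). ∎
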